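# The Gap Penalty Method over General Convex Cones: Exact Description of Its Limit Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Ohtsuka analyzed the D-gap penalty for complementarity constraints by reading the signs of scalar multipliers off a partition of the plane. The penalty itself is defined for every closed convex cone, and even for every closed convex function. We determine what it converges to in this generality. Its gradient is a chord of the complementarity set turned by a right angle, and every chord occurs. Under constraint qualifications, we prove the following. (i) For every convex function, the feasible limits of approximate stationary points are exactly the points with a multiplier in the strict graphical derivative of the subdifferential. (ii) For every symmetric or polyhedral cone, the feasible limits of approximate second-order points are exactly the Mordukhovich stationary points. For symmetric cones, upper-level strict complementarity makes them strongly stationary. (iii) Statement (ii) fails for a cone in $\mathbb R^4$, even for exact local minimizers. As a by-product, the coderivative of every convex subdifferential is contained in its strict graphical derivative.

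## I. Introduction

### A. Background

The *gap penalty method* [2] solves a mathematical program with complementarity constraints (MPCC) by adding a large multiple of the D-gap function to the cost. Its subproblems are continuously differentiable and have only equality constraints. Lin and Ohtsuka [1] showed that feasible limit points are Clarke stationary under the MPCC linear independence constraint qualification (LICQ). They are strongly stationary if a second-order condition and upper-level strict complementarity (ULSC) also hold.

The D-gap function is not tied to the nonnegative orthant [3]–[5]. Over any closed convex cone it costs two projections, so the method applies unchanged to friction cones and to semidefinite complementarity. The analysis in [1] does not carry over, because it treats one scalar pair at a time. This raises a question: *what replaces the sign pattern of [1] for a general cone, and which points does the method then find?*

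For the orthant, second-order conditions are known to give Mordukhovich (M-) stationary limits for the Scholtes regularization [6] and for other penalties [7]. Recent envelope methods [8], [9] also concern scalar complementarity. For symmetric cones, smoothing gives Clarke stationary limits [10]. The bilinear penalty of [11] keeps the semidefinite constraints in every subproblem. It gives Clarke stationarity, and M-stationarity under further conditions. These notions are developed for the semidefinite cone in [12]. We know of no exact description of the limit points of a differentiable penalty over a nonpolyhedral cone.

### B. Contribution

First, we identify the first-order limits for every closed convex function (Theorem 1). The resulting condition, *chord stationarity*, does not depend on the parameters of the D-gap function. It is Clarke stationarity for the orthant, and it is strictly stronger than the Clarke stationarity of [12] for the semidefinite cone.

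Second, we identify the second-order limits for all symmetric and polyhedral cones (Theorem 2). No strict complementarity is needed, and the tolerance on negative curvature may be any $o(\mu)$, where $\mu$ is the penalty parameter. The main theorem of [1] then extends to all symmetric cones (Theorem 3). The conclusion of Theorem 2 is false for general cones (Theorem 4).

Third, we obtain a result in variational analysis. Benko and Rockafellar [13, after Theorem 2.7] name the relation between coderivatives and strict graphical derivatives as a topic for further research. Corollary 1 gives an inclusion between them for all convex subdifferentials. The inclusion of [14] concerns ordinary graphical derivatives and needs additional differentiability.

### C. Outline and notation

Section II states the problem and the method. Section III studies the D-gap function, Section IV contains the convergence analysis, and Section V concludes.

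Gradients are row vectors, $\|\cdot\|$ is the Euclidean norm, and $t^+=\max(0,t)$. For a closed convex cone $K$, we write $K^*$ for its dual and $\Pi_K$ for the projection onto it. The rotation $Q$ of $\mathbb R^n\times\mathbb R^n$ is $Q(\lambda,\eta)=(-\eta,\lambda)$.

## II. Mathematical programming with general complementarity constraints

### A. Tailored concepts

Let $f$ be a proper closed convex function on $\mathbb R^n$, and let $J,h$ be $C^2$. With $\zeta=(\lambda,\eta)$ and $z=(x,\zeta)\in\mathbb R^{n_x}\times\mathbb R^{2n}$, consider

$$\min_z\ J(z)\quad\text{s.t.}\quad h(z)=0,\quad \zeta\in\Gamma:=\{(\lambda,\eta)\mid -\eta\in\partial f(\lambda)\}.\tag{1}$$

In the *conic case*, $f$ is the indicator of a closed convex cone $K$, and $\zeta\in\Gamma$ means $K\ni\lambda\perp\eta\in K^*$. The problem in [1] has $K=\mathbb R^n_+$.

**Definition 1 (Stationarity).** For $\bar\zeta\in\Gamma$, define three cones of multipliers $m=(v,w)$.

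- $\mathcal S(\bar\zeta)$ consists of all $m$ with $m^T(\zeta-\bar\zeta)\ge o(\|\zeta-\bar\zeta\|)$ for $\zeta\in\Gamma$.
- $\mathcal M(\bar\zeta)$ consists of all limits of $m^k\in\mathcal S(\zeta^k)$ with $\zeta^k\to\bar\zeta$ in $\Gamma$.
- $\mathcal C(\bar\zeta)$ consists of all limits of $\mu^kQ(\zeta'^k-\zeta''^k)$ with $\mu^k>0$ and $\zeta'^k,\zeta''^k\to\bar\zeta$ in $\Gamma$.

A feasible point $\bar z$ is *strongly stationary*, *M-stationary* or *chord stationary* if

$$\nabla_zJ(\bar z)+u^T\nabla_zh(\bar z)-m^T\nabla_z\zeta=0\tag{2}$$

for some $u$ and some $m$ in $\mathcal S(\bar\zeta)$, $\mathcal M(\bar\zeta)$ or $\mathcal C(\bar\zeta)$, respectively.

The first two notions are standard, since $-\mathcal S$ and $-\mathcal M$ are the regular and limiting normal cones [15]. The cone $\mathcal C$ is the paratingent cone of $\Gamma$, rotated by $Q$.

**Remark 1.** For $K=\mathbb R_+$, we have $\mathcal C(0)=\{(v,w)\mid vw\ge0\}$. Chord stationarity for the orthant is therefore Clarke stationarity.

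For the semidefinite cone, a rotated chord $(v,w)=Q(\zeta'-\zeta'')$ has the matrix product $wv=\lambda'\eta''+\lambda''\eta'$. Both summands have nonnegative spectrum, and their products in both orders vanish. Hence *all* eigenvalues of $wv$ are real and nonnegative for $(v,w)\in\mathcal C(\bar\zeta)$. Clarke stationarity [12] at $\bar\zeta=0$ only requires $\operatorname{tr}(wv)\ge0$.

**Definition 2 (Constraint qualifications).** For $\mathcal A\subset\mathbb R^{2n}$, we say that CQ$(\mathcal A)$ holds at $\bar z$ if

$$u^T\nabla_zh(\bar z)=m^T\nabla_z\zeta,\quad m\in\mathcal A\quad\Longrightarrow\quad(u,m)=0.$$

*LICQ* at a feasible point $\bar z$ means CQ$(\operatorname{span}\mathcal C(\bar\zeta))$.

For the orthant, this is the MPCC-LICQ. A similar definition by a linear span is used for disjunctive programs in [16].

### B. Symmetric cones

Symmetric cones include the orthant, second-order cones, semidefinite cones and their products. We use the following facts about such a cone $K$ [17, Chapters II–IV].

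- **(J1)** $K=K^*$ is the set of squares of a commutative bilinear product $\circ$ with unit $e$. The maps $L(p):q\mapsto p\circ q$ are symmetric, and $\exp(L(p))K=K$. For $p,q\in K$, we have $p^Tq=0$ iff $p\circ q=0$.
- **(J2)** Every vector has the form $\sum_it_ie_i$ for a *frame* $e_1,\dots,e_r$ of orthogonal primitive idempotents with sum $e$. It lies in $K$ iff all $t_i\ge0$. The two components of a point of $\Gamma$ have a common frame. Frames form a compact set, and so do idempotents.
- **(J3)** A frame splits $\mathbb R^n$ orthogonally into spaces $V_{ij}=V_{ji}$, on which $L(\sum_lt_le_l)$ is multiplication by $(t_i+t_j)/2$. The projections $p\mapsto p_{ij}$ depend continuously on the frame.
- **(J4)** For an index set $\beta$, the space $V_\beta=\sum_{i,j\in\beta}V_{ij}$ is a subalgebra with unit $e_\beta=\sum_{i\in\beta}e_i$ and symmetric cone $K\cap V_\beta$. The projection $p\mapsto p_\beta$ maps $K$ into $K$. If all $t_i>0$, then $\sum_{i\in\beta}t_ie_i$ is interior to $K\cap V_\beta$ in $V_\beta$.

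Any two points of $\Gamma$ satisfy $(\lambda'-\lambda'')\circ\eta'=\lambda''\circ(\eta''-\eta')$. Therefore

$$v\circ\bar\lambda=w\circ\bar\eta\qquad\text{for all }(v,w)\in\mathcal C(\bar\zeta).\tag{3}$$

These are the equations of weak stationarity. In particular, the LICQ of [12] implies that of Definition 2.

**Definition 3 (Strict complementarity).** Let $V_0=\ker L(\bar\lambda+\bar\eta)$, and let $v_0,w_0$ be the projections of $v,w$ onto $V_0$. The multiplier $(v,w)$ satisfies *ULSC* if no nonzero $(p,q)\in\Gamma\cap(V_0\times V_0)$ satisfies $v_0\circ p=w_0\circ q$.

For the orthant, this says $v_iw_i\ne0$ whenever $\bar\lambda_i=\bar\eta_i=0$, as in [1].

### C. Gap penalty reformulation

Fix $b>a>0$. The D-gap function [3]–[5] is $\varphi=\varphi^a-\varphi^b$, where

$$\varphi^c(\zeta)=\max_y\Big\{\eta^T(\lambda-y)-\frac c2\|\lambda-y\|^2-f(y)\Big\}.\tag{4}$$

In the conic case, this becomes

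$$\varphi^c(\zeta)=\frac1{2c}\big(\|\eta\|^2-\|\Pi_{K^*}(\eta-c\lambda)\|^2\big).\tag{5}$$

The penalized problem is

$$\mathcal P_{gap}(\mu):\qquad\min_z\ J(z)+\mu\varphi(\zeta)\quad\text{s.t.}\quad h(z)=0,$$

with Lagrangian $\mathcal L=J+\mu\varphi+u^Th$. For a function $g$ with locally Lipschitz gradient, put

$$g''(z;d)=\limsup_{t\downarrow0}\frac{g(z+td)-g(z)-t\nabla g(z)d}{t^2/2}.$$

**Definition 4 (Limits of the method).** A point $z$ is *$\varepsilon$-stationary* for $\mathcal P_{gap}(\mu)$ if $\|h(z)\|\le\varepsilon$ and $\|\nabla_z\mathcal L\|\le\varepsilon$ for some $u$. It is an *$\varepsilon$-second-order point* if, with the same $u$,

$$\mathcal L''(z;d)\ge-\varepsilon\mu\|d\|^2\qquad\text{whenever }\nabla_zh(z)d=0.\tag{6}$$

A *first-order limit* is a limit of $\varepsilon^k$-stationary points of $\mathcal P_{gap}(\mu^k)$ with $\mu^k\to\infty$ and $\varepsilon^k\to0$. A *second-order limit* is defined in the same way with $\varepsilon^k$-second-order points.

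**Remark 2.** A local minimizer $z$ at which $\nabla_zh$ has full row rank is a $0$-second-order point. Indeed, $\nabla_z\mathcal L(z)=0$, and each $d$ in (6) is tangent to a curve $z(t)$ in $\{h=0\}$. Thus $\mathcal L(z+td)=\mathcal L(z(t))+o(t^2)\ge\mathcal L(z)+o(t^2)$.

The second-order condition in [1] omits the curvature of $u^Th$. The multipliers $u^k$ are bounded in the theorems below, so the tolerance in (6) absorbs this term. Sequences satisfying that condition are therefore covered as well.

## III. Geometry of the D-gap function

### A. Gradient

Let $\lambda_c$ be the maximizer in (4), and put $\eta_c=\eta+c(\lambda_c-\lambda)$. We call $\zeta_c=(\lambda_c,\eta_c)$ the *$c$-foot* of $\zeta$. Part (i) below is Minty's parametrization [18]. Parts (ii) and (iii) restate known formulas [4], [5]. Our analysis rests on combining them with (iv).

**Lemma 1.**

1. *(i)* The foot $\zeta_c$ is the only point of $\Gamma$ with $\eta_c-c\lambda_c=\eta-c\lambda$. It is Lipschitz in $\zeta$.
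2. *(ii)* $\varphi\ge0$, with equality exactly on $\Gamma$.
3. *(iii)* $-\nabla\varphi(\zeta)^T=Q(\zeta_a-\zeta_b)$.
4. *(iv)* The map $\zeta\mapsto(\zeta_a,\zeta_b)$ is a bijection from $\mathbb R^{2n}$ onto $\Gamma\times\Gamma$. Its inverse is the restriction of a linear map $Z$ with $Z(\zeta,\zeta)=\zeta$.

*Proof.* The optimality condition of the strongly concave problem (4) is $(y,\eta+c(y-\lambda))\in\Gamma$. Its solution is $\operatorname{prox}_{f/c}(\lambda-\eta/c)$. This proves (i).

Inserting $y=\lambda_b$ in the problem defining $\varphi^a$ gives $\varphi\ge\frac{b-a}2\|\lambda-\lambda_b\|^2$. Hence $\varphi(\zeta)=0$ forces $\zeta=\zeta_b\in\Gamma$. On $\Gamma$, both maxima equal $-f(\lambda)$. This proves (ii).

The function $\varphi^c$ is $\|\eta\|^2/(2c)$ minus the Moreau envelope of $f$ at $\lambda-\eta/c$. By [15, Theorem 2.26], $\nabla\varphi^c(\zeta)^T=(\eta_c,\lambda-\lambda_c)$. Subtraction gives (iii).

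Finally, let $Z(\zeta',\zeta'')$ be the unique solution $\zeta$ of

$$\eta-a\lambda=\eta'-a\lambda',\qquad\eta-b\lambda=\eta''-b\lambda''.$$

For $\zeta',\zeta''\in\Gamma$, part (i) shows that these equations mean $\zeta_a=\zeta'$ and $\zeta_b=\zeta''$. ∎

### B. Curvature

We first show that every M-multiplier arises at points where $\varphi$ has almost no negative curvature. The proof is a standard penalization argument.

**Proposition 1.** For any $f$ and any $m\in\mathcal M(\bar\zeta)$, there are $\zeta^k\to\bar\zeta$ and $\mu^k\to\infty$ such that

$$-\mu^k\nabla\varphi(\zeta^k)^T\to m,\qquad\varphi''(\zeta^k;d)\ge-\tfrac2k\|d\|^2\quad\text{for all }d.$$

*Proof.* Limiting normals to a closed set are limits of proximal normals [15, Exercise 6.18]. Hence there are $m^k\to m$, $\hat\zeta^k\to\bar\zeta$ in $\Gamma$ and $r^k\ge1$ such that

$$\psi^k(\zeta)=(m^k)^T(\zeta-\hat\zeta^k)+r^k\|\zeta-\hat\zeta^k\|^2$$

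is positive on $\Gamma\setminus\{\hat\zeta^k\}$.

Fix $k$. Global minimizers of $\psi^k+\mu\varphi$ exist and satisfy $\psi^k+\mu\varphi\le0$. As $\mu\to\infty$, they stay bounded, and their cluster points lie in $\Gamma\cap\{\psi^k\le0\}=\{\hat\zeta^k\}$. Choose $\mu^k\ge kr^k$ and a minimizer $\zeta^k$ with $r^k\|\zeta^k-\hat\zeta^k\|\le1/k$. Minimality gives

$$-\mu^k\nabla\varphi(\zeta^k)^T=m^k+2r^k(\zeta^k-\hat\zeta^k),\qquad\mu^k\varphi''(\zeta^k;d)\ge-2r^k\|d\|^2.\qquad∎$$

**Corollary 1.** For every proper closed convex $f$ and every $\bar\zeta\in\Gamma$, we have $\mathcal M(\bar\zeta)\subset\mathcal C(\bar\zeta)$. Equivalently, the limiting coderivative $D^*$ and the strict graphical derivative $D_*$ satisfy

$$D^*(\partial f)(\bar\lambda\mid-\bar\eta)(w)\subset D_*(\partial f)(\bar\lambda\mid-\bar\eta)(w)\qquad\text{for all }w.$$

*Proof.* Combine Proposition 1 with Lemma 1(i) and (iii). By the definitions in [15], $v$ lies in the left-hand set iff $-(v,w)\in\mathcal M(\bar\zeta)$. It lies in the right-hand set iff $(v,w)\in\mathcal C(\bar\zeta)=-\mathcal C(\bar\zeta)$. ∎

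This inclusion fails for general maximal monotone maps, as any nonzero skew-symmetric matrix shows.

The rest of this section concerns the conic case. For $y\in K$, let

$$F_K(y)=\{p\mid y\pm tp\in K\text{ for small }t>0\}.$$

This is the span of the smallest face containing $y$. Define

$$\kappa(\zeta)=\max\{p^Tq\mid p\in F_K(\lambda_b),\ q\in F_{K^*}(\eta_a),\ \|p\|,\|q\|\le1\}.$$

For $K=\mathbb R_+$, the value of $\kappa$ is one in the sector $a\lambda<\eta<b\lambda$ and zero elsewhere. This is the sector that the second-order condition excludes in [1].

**Lemma 2.** For every closed convex cone and every $\zeta$, there is $p$ with $\|p\|\le1$ and $\varphi''(\zeta;(p,0))\le-a\kappa(\zeta)^2$.

*Proof.* Let $p,q$ attain $\kappa=\kappa(\zeta)$, and let $t>0$ be small. From $\eta_b^T(\lambda_b\pm tp)\ge0$ we get $\eta_b^Tp=0$. Similarly, $\lambda_a^Tq=0$. Thus $(\lambda_b+tp,\eta_b)$ lies in $\Gamma$ and is the $b$-foot of $(\lambda+tp,\eta)$. Since $\eta_c=\Pi_{K^*}(\eta-c\lambda)$, formula (5) shows that $\varphi^b(\lambda+tp,\eta)=\varphi^b(\zeta)$.

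For $\varphi^a$, use $\frac12\|\Pi_{K^*}(s)\|^2\ge s^Ty-\frac12\|y\|^2$, valid for all $y\in K^*$. Take $s=\eta_a-a\lambda_a-atp$ and $y=\eta_a-at\kappa q$. This gives

$$\tfrac12\|\Pi_{K^*}(s)\|^2\ge\tfrac12\|\eta_a\|^2-at\,\eta_a^Tp+\tfrac12a^2t^2\kappa^2.$$

Hence $\varphi(\lambda+tp,\eta)\le\varphi(\zeta)+t\eta_a^Tp-\frac12at^2\kappa^2$. By Lemma 1(iii), $\eta_a^Tp=\nabla_\lambda\varphi(\zeta)p$. ∎

Next, orthogonality turns a chord into a normal vector. For polyhedral cones, this is the mechanism behind the critical face formula of [19].

**Lemma 3.** Let $\zeta',\zeta''\in\Gamma$ satisfy $(\lambda'')^T\eta'=0$. Put $m=Q(\zeta'-\zeta'')$ and $\hat\zeta=(\lambda'',\eta')\in\Gamma$. Then $m^T\hat\zeta=0$, and

$$m^T\zeta\ge-\tfrac12\|\zeta-\hat\zeta\|^2\qquad\text{for all }\zeta\in\Gamma.$$

*Proof.* We have $m=(\eta''-\eta',\lambda'-\lambda'')$, so all four terms of $m^T\hat\zeta$ vanish. For $\zeta\in\Gamma$,

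$$m^T\zeta\ge-(\eta')^T\lambda-(\lambda'')^T\eta=(\lambda-\lambda'')^T(\eta-\eta')\ge-\tfrac12\|\zeta-\hat\zeta\|^2.\qquad∎$$

Along the method, the two faces will only be asymptotically orthogonal. Moreover, the chord may be much shorter than the distance from its ends to $\bar\zeta$. The next result handles both difficulties.

**Proposition 2.** Let $K$ be symmetric or polyhedral. Suppose that $\zeta^k\to\bar\zeta\in\Gamma$, $\mu^k\to\infty$, $\kappa(\zeta^k)\to0$ and $m^k:=\mu^kQ(\zeta_a^k-\zeta_b^k)\to m$. Then $m\in\mathcal M(\bar\zeta)$.

*Proof.* If $K$ is polyhedral, then $\kappa$ takes finitely many values. Hence $(\lambda_b^k)^T\eta_a^k=0$ for large $k$, and Lemma 3 gives $m^k\in\mathcal S(\lambda_b^k,\eta_a^k)$. The symmetric case is proved in the Appendix. ∎

## IV. Convergence analysis

We treat a limit point $\bar z$ in four steps.

*Step 1*: feasibility, for every $f$.

*Step 2*: chord stationarity, for every $f$.

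*Step 3*: M-stationarity, for symmetric and polyhedral cones.

*Step 4*: strong stationarity, for symmetric cones.

We then show that Step 3 fails for general cones.

### A. Feasibility analysis

If the penalized costs stay bounded, then $\varphi(\bar\zeta)=0$ and $\bar z$ is feasible, as in [1, Lemma 1]. Chords give an alternative condition, which involves only the constraints.

**Lemma 4.** A first-order limit $\bar z$ at which CQ$(Q(\Gamma-\Gamma))$ holds is feasible.

*Proof.* Clearly $h(\bar z)=0$. Taking $m=0$ in the constraint qualification shows that $\nabla_zh(\bar z)$ has full row rank. Divide the stationarity condition by $\mu^k$. Then $u^k/\mu^k$ converges to some $u$, and Lemma 1(iii) gives

$$u^T\nabla_zh(\bar z)=\big(Q(\bar\zeta_a-\bar\zeta_b)\big)^T\nabla_z\zeta.$$

Hence $\bar\zeta_a=\bar\zeta_b$, and $\bar\zeta=Z(\bar\zeta_a,\bar\zeta_a)=\bar\zeta_a\in\Gamma$. ∎

For $h(z)=Hz-r$ with $H$ of full row rank, this condition is sharp. If it fails, Lemma 1(iv) gives $\zeta\notin\Gamma$ such that $\nabla_z\varphi$ lies in the row space of $H$. With $J=0$ and a suitable $r$, we obtain an infeasible point that is stationary for every $\mu$.

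### B. Chord stationarity analysis

**Theorem 1.** Let $f$ be any proper closed convex function, and let $\bar z$ be feasible for (1).

1. *(i)* If $\bar z$ is chord stationary, then it is a first-order limit.
2. *(ii)* If $\bar z$ is a first-order limit and CQ$(\mathcal C(\bar\zeta))$ holds, then $\bar z$ is chord stationary. More precisely, $u^k$ and $m^k=-\mu^k\nabla\varphi(\zeta^k)^T$ are bounded, and each cluster point $(u,m)$ satisfies (2) with $m\in\mathcal C(\bar\zeta)$.

*Proof.* (i) Let (2) hold with $m=\lim\mu^kQ(\zeta'^k-\zeta''^k)$. If $m\ne0$, then $\mu^k\to\infty$. If $m=0$, take $\zeta'^k=\zeta''^k=\bar\zeta$ and $\mu^k=k$. By Lemma 1, $\zeta^k=Z(\zeta'^k,\zeta''^k)$ tends to $\bar\zeta$, and $-\mu^k\nabla\varphi(\zeta^k)^T\to m$. Thus $(\bar x,\zeta^k)$ is $\varepsilon^k$-stationary with multiplier $u$, where $\varepsilon^k\to0$.

(ii) We have $m^k=\mu^kQ(\zeta_a^k-\zeta_b^k)$, both feet tend to $\bar\zeta$, and

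$$\nabla_zJ(z^k)+(u^k)^T\nabla_zh(z^k)-(m^k)^T\nabla_z\zeta\to0.\tag{7}$$

Suppose that $\|(u^k,m^k)\|\to\infty$ along a subsequence. Dividing (7) by this norm and passing to a cluster point gives a unit vector $(u,m)$ with $m\in\mathcal C(\bar\zeta)$ and $u^T\nabla_zh(\bar z)=m^T\nabla_z\zeta$. This contradicts the constraint qualification. Hence the multipliers are bounded, and the claim follows from (7). ∎

### C. Mordukhovich stationarity analysis

Under LICQ, the restriction to $\ker\nabla_zh$ in (6) disappears asymptotically.

**Lemma 5.** For any $f$, let $z^k\to\bar z$ define a feasible second-order limit at which LICQ holds. Then $\liminf_k\varphi''(\zeta^k;d^k)\ge0$ for every bounded sequence $d^k$ in $\mathbb R^{2n}$.

*Proof.* Put $E=\mathcal C(\bar\zeta)^\perp$. LICQ says that $\nabla_zh(\bar z)$ is surjective on $\mathbb R^{n_x}\times E$. For large $k$, there are therefore bounded $(d_x^k,\xi^k)\in\mathbb R^{n_x}\times E$ with

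$$\nabla_zh(z^k)(d_x^k,d^k+\xi^k)=0.$$

The $u^k$ are bounded by Theorem 1. Dividing (6) by $\mu^k$ gives

$$\liminf_k\varphi''(\zeta^k;d^k+\xi^k)\ge0.\tag{8}$$

It remains to remove $\xi^k$. As distinct points $\zeta',\zeta''\in\Gamma$ tend to $\bar\zeta$, every cluster point of $Q(\zeta'-\zeta'')/\|\zeta'-\zeta''\|$ lies in $\mathcal C(\bar\zeta)$. Hence the projections of these unit vectors onto $E$ tend to zero. By Lemma 1(iii), for $y\in\mathbb R^{2n}$,

$$\big(\nabla\varphi(y)-\nabla\varphi(\zeta^k)\big)^T=Q(y_b-\zeta_b^k)-Q(y_a-\zeta_a^k).$$

The feet are Lipschitz, so there are $\omega^k\to0$ such that

$$\big|(\nabla\varphi(y)-\nabla\varphi(\zeta^k))\xi^k\big|\le\omega^k\|y-\zeta^k\|\qquad\text{for }\|y-\zeta^k\|\le1/k.$$

Integrate this along the segment from $\zeta^k+td^k$ to $\zeta^k+t(d^k+\xi^k)$, divide by $t^2/2$, and let $t\downarrow0$. We obtain

$$|\varphi''(\zeta^k;d^k+\xi^k)-\varphi''(\zeta^k;d^k)|\le2\omega^k(\|d^k\|+\|\xi^k\|)\to0.$$

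Together with (8), this proves the claim. ∎

We can now prove the main result.

**Theorem 2.** Let $K$ be a symmetric or polyhedral cone, and let LICQ hold at a feasible point $\bar z$. Then $\bar z$ is a second-order limit if and only if it is M-stationary.

*Proof.* Let $\bar z$ be a second-order limit. Applying Lemma 5 to the directions of Lemma 2 gives $\kappa(\zeta^k)\to0$. By Theorem 1, a subsequence of the multipliers converges to a pair $(u,m)$ satisfying (2). Proposition 2 gives $m\in\mathcal M(\bar\zeta)$.

Conversely, let (2) hold with $m\in\mathcal M(\bar\zeta)$. Take $\zeta^k,\mu^k$ from Proposition 1, and put $z^k=(\bar x,\zeta^k)$ and $u^k=u$. Then $h(z^k)\to0$ and $\nabla_z\mathcal L(z^k)\to0$. For some constant $C$,

$$\mathcal L''(z^k;d)\ge-\Big(\frac C{\mu^k}+\frac2k\Big)\mu^k\|d\|^2.$$

Thus $\bar z$ is a second-order limit. ∎

### D. Strong stationarity analysis

Under LICQ, equation (2) has at most one solution $(u,m)$ with $m\in\mathcal C(\bar\zeta)$.

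**Theorem 3.** Let $K$ be symmetric, and let $\bar z$ be a feasible second-order limit at which LICQ holds. If its multiplier $m$ satisfies ULSC, then $\bar z$ is strongly stationary.

*Proof.* By Theorem 2, $m=\lim m^k$ with $m^k\in\mathcal S(\hat\zeta^k)$ and $\hat\zeta^k\to\bar\zeta$ in $\Gamma$. We first bring $\hat\zeta^k$ into a normal form.

By (J2)–(J4), $V_0$ is a subalgebra annihilated by $L(\bar\lambda)$ and $L(\bar\eta)$. For $\sigma\in V_0$, put $\sigma_\pm=\Pi_K(\pm\sigma)\in V_0$, so that $\bar\zeta+(\sigma_+,\sigma_-)\in\Gamma$. For $g\in V_0^\perp$, the symmetric map

$$T_g=\operatorname{diag}\big(\exp L(g),\,\exp(-L(g))\big)$$

preserves $\Gamma$ by (J1). The map

$$(g,\sigma)\mapsto\exp(L(g))(\bar\lambda+\sigma_+)-\exp(-L(g))(\bar\eta+\sigma_-)$$

is strictly differentiable at zero, with the invertible derivative $(g,\sigma)\mapsto L(\bar\lambda+\bar\eta)g+\sigma$. It is therefore a local homeomorphism. A point of $\Gamma$ is determined by $\lambda-\eta$, so for large $k$,

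$$\hat\zeta^k=T_{g^k}\big(\bar\zeta+(p^k,q^k)\big),\qquad g^k\to0,\quad(p^k,q^k)\in\Gamma\cap(V_0\times V_0).$$

Now $(v^k,w^k):=T_{g^k}m^k$ lies in $\mathcal S(\bar\zeta+(p^k,q^k))$ and tends to $m$. Corollary 1 and (3) give $v^k\circ(\bar\lambda+p^k)=w^k\circ(\bar\eta+q^k)$. Projecting onto $V_0$ yields

$$v_0^k\circ p^k=w_0^k\circ q^k.$$

If $(p^k,q^k)\ne0$ infinitely often, normalizing and passing to a cluster point contradicts ULSC. Hence $(v^k,w^k)\in\mathcal S(\bar\zeta)$ for large $k$. This cone is closed, so it contains $m$. ∎

### E. Failure for general cones

The D-gap function sees only the two ends of a chord, so it can miss descent directions elsewhere on $\Gamma$. Let

$$f_0(y)=\tfrac12\big[(y_1^+)^2+(y_2^+)^2+((y_1-y_2)^+)^2\big],$$

$$K=\{\lambda\in\mathbb R^4\mid f_0(\lambda_1,\lambda_2)\le\lambda_3\lambda_4,\ \lambda_3,\lambda_4\ge0\}.$$

This is a closed convex cone, because $\sqrt{f_0}$ is sublinear and $\sqrt{\lambda_3\lambda_4}$ is concave. Consider

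$$\min\ -\lambda_1-5\lambda_2-3\eta_1-6\eta_2\quad\text{s.t.}\quad\lambda_3=\eta_4=1,\quad K\ni\lambda\perp\eta\in K^*.\tag{9}$$

**Theorem 4.** In (9), LICQ holds at $\bar\lambda=(0,0,1,0)$, $\bar\eta=(0,0,0,1)$, and this point is not M-stationary. Nevertheless, for all $b>a>0$, it is a limit of local minimizers of $\mathcal P_{gap}(\mu)$ as $\mu\to\infty$.

*Proof.* Near $\bar\lambda$, the cone is given by the $C^1$ inequality $f_0(\lambda_1,\lambda_2)/\lambda_3\le\lambda_4$. Hence the points of $\Gamma$ near $\bar\zeta$ are

$$\lambda=\rho\,(y,1,f_0(y)),\qquad\eta=\sigma\,(-\nabla f_0(y),f_0(y),1),\tag{10}$$

with $(y,\rho,\sigma)$ near $(0,1,1)$.

*LICQ.* The parameters in (10) are Lipschitz functions of $\zeta$. The Lipschitz constants of $\rho f_0(y)$ and $\sigma f_0(y)$ tend to zero on shrinking neighborhoods of $(0,1,1)$. Thus $v_3=w_4=0$ on $\operatorname{span}\mathcal C(\bar\zeta)$, which gives LICQ.

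*Failure of M-stationarity.* Equation (2) forces $v=(-1,-5,u_1,0)$ and $w=(-3,-6,0,u_2)$. For $\rho=\sigma=1$, the cost along (10) is

$$\ell(y)=-y_1-5y_2+3y_1^++6y_2^+-3(y_1-y_2)^+.$$

At every $y$, it has a directional derivative at most $-1$. The direction $(1,0)$ works if $y_1<0$ or $y_1\ge y_2$, and $(0,-1)$ works otherwise. Moving $y$ in this direction in (10) gives, at every $\zeta\in\Gamma$ near $\bar\zeta$, a uniformly bounded tangent vector $\xi$ with $m^T\xi\le-\frac12$. Every $m'\in\mathcal S(\zeta)$ satisfies $(m')^T\xi\ge0$. Hence $m\notin\mathcal M(\bar\zeta)$.

*Local minimizers.* Write $\zeta=\bar\zeta+d/\mu$ with $d=(p,q)$. After multiplication by $\mu$, the problem $\mathcal P_{gap}(\mu)$ minimizes $J(d)+\varphi_\mu(d)$ subject to $p_3=q_4=0$, where $\varphi_\mu(d)=\mu^2\varphi(\bar\zeta+d/\mu)$.

By (10), bounded sequences in $\mu(\Gamma-\bar\zeta)$ cluster, as $\mu\to\infty$, in the set

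$$(q_1,q_2)=-\nabla f_0(p_1,p_2),\qquad q_3=p_4=0.$$

This is the set $\Gamma$ associated with the function $f_1$ that equals $f_0(p_1,p_2)$ if $p_4=0$ and $+\infty$ otherwise. By Lemma 1(i), the rescaled feet $\mu((\bar\zeta+d/\mu)_c-\bar\zeta)$ converge to the feet of $d$ for $f_1$. They are Lipschitz in $d$, uniformly in $\mu$. Lemma 1(iii) and $\varphi_\mu(0)=0$ now show that $\varphi_\mu$ converges locally uniformly to the D-gap function $\varphi_\infty$ of $f_1$.

By Lemma 1(iv), there is a point $d^*$ whose feet for $f_1$ are

$$d_a^*=\big((-2,-1,0,0),\,0\big),\qquad d_b^*=\big((1,5,0,0),\,(-1,-5,0,0)\big).$$

It satisfies $p_3=q_4=0$ and $-\nabla\varphi_\infty(d^*)=\nabla J$. We have $f_0=0$ near $(-2,-1)$ and $f_0(y)=\frac12\|y\|^2$ near $(1,5)$. Put $\tilde p=(p_1,p_2)$ and $\tilde q=(q_1,q_2)$. Near $d^*$, formula (4) gives

$$2\varphi_\infty(d)=S-\frac{\|b\tilde p-\tilde q\|^2}{b+1}+\frac{b-a}{ab}q_3^2+(b-a)p_4^2,$$

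$$S=(b-a)\|\tilde p\|^2+\frac{\|a\tilde p-\tilde q\|^2}a.$$

By the Cauchy–Schwarz inequality, $\|b\tilde p-\tilde q\|^2\le bS$. The quadratic form is therefore positive definite on $\{p_3=q_4=0\}$, and $d^*$ is a strict local minimizer of $J+\varphi_\infty$ there. By uniform convergence, $J+\varphi_\mu$ has a constrained local minimizer $d^\mu$ in a fixed ball around $d^*$ for all large $\mu$. The points $\bar\zeta+d^\mu/\mu$ tend to $\bar\zeta$. ∎

The descent estimate and the strict local minimizer both survive small changes of the four cost coefficients. The failure thus occurs for an open set of these coefficients.

## V. Conclusion

The sign pattern used in [1] is the scalar case of a general fact: the gradients of the D-gap function are the rotated chords of the complementarity set. This determines the first-order limits of the gap penalty method for every convex function. Over a cone, the second-order condition forces two faces at the ends of the chord to become orthogonal. For symmetric and polyhedral cones, this yields exactly M-stationarity, while for general cones it does not.

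The statements that every chord stationary or M-stationary point is attained concern approximate solutions of the subproblems. We have not classified the cones for which Theorem 2 holds, and this remains open.

## Appendix

### A. Proof of Proposition 2 for symmetric cones

We magnify $\Gamma$ by $\mu^k$ around a moving center, compute the limit set, and apply Lemma 3 there. We pass to subsequences freely.

By (J2), write

$$\mu^k\lambda_b^k=\sum_is_i^ke_i^k,\qquad\mu^k\eta_b^k=\sum_it_i^ke_i^k,\qquad s_i^k,t_i^k\ge0,\quad s_i^kt_i^k=0.$$

Assume that the frames converge to a frame $(e_i)$ and that all coefficients converge in $[0,\infty]$. Let $\alpha=\{i\mid s_i^k\to\infty\}$ and $\gamma=\{i\mid t_i^k\to\infty\}$, and let $\beta$ contain the remaining indices. Put $\hat s_i^k=s_i^k$ on $\alpha$ and $\hat t_i^k=t_i^k$ on $\gamma$, and set them to zero elsewhere. Define

$$o^k=(o_\lambda^k,o_\eta^k)=\Big(\sum_i\hat s_i^ke_i^k,\ \sum_i\hat t_i^ke_i^k\Big)\in\Gamma,\qquad\Gamma^k=\Gamma-o^k.$$

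Since $\mu^k\zeta_b^k-o^k$ is bounded, $o^k/\mu^k\to\bar\zeta$. For $\{i,j\}\not\subset\beta$, assume that

$$\frac{\hat s_i^k+\hat s_j^k}{\hat s_i^k+\hat s_j^k+\hat t_i^k+\hat t_j^k}\to\theta_{ij}\in[0,1].$$

Such limits also appear in the normal cone formula of [12]. Let $\Gamma^\infty$ be the set of $(p,q)$ that satisfy, in the limit frame,

$$\theta_{ij}q_{ij}+(1-\theta_{ij})p_{ij}=0\quad\text{for }\{i,j\}\not\subset\beta,\qquad(p_\beta,q_\beta)\in\Gamma.\tag{11}$$

For $i\in\beta$, the linear equations in (11) read

$$q_{ij}=0\quad(j\in\alpha),\qquad p_{ij}=0\quad(j\in\gamma).\tag{12}$$

*Step 1: every limit $(p,q)$ of points $(p^k,q^k)\in\Gamma^k$ lies in $\Gamma^\infty$.* By (J1),

$$o_\lambda^k\circ q^k+o_\eta^k\circ p^k=-p^k\circ q^k.\tag{13}$$

The right-hand side is bounded. For $\{i,j\}\not\subset\beta$, take the $ij$-component in the $k$th frame. Divide it by $(\hat s_i^k+\hat s_j^k+\hat t_i^k+\hat t_j^k)/2$, which tends to infinity. By (J3), the limit is the linear equation in (11).

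The $\beta$-part of $o^k$ vanishes, so (J4) gives $p_\beta,q_\beta\in K$. Finally, take the inner product of (13) with $e_\beta^k$. The left-hand side gives zero, because $e_\beta^k\circ o_\lambda^k=e_\beta^k\circ o_\eta^k=0$. In the limit,

$$0=(e_\beta\circ p)^Tq=p_\beta^Tq_\beta+\tfrac12\sum_{i\in\beta,\,j\notin\beta}p_{ij}^Tq_{ij}=p_\beta^Tq_\beta,$$

where the last equality uses (12).

*Step 2: every $(p,q)\in\Gamma^\infty$ is a limit of points of $\Gamma^k$.* Take the $1$-foot of $o^k+(p,q)$ and subtract $o^k$. By Lemma 1(i), this gives a bounded sequence $(p^k,q^k)\in\Gamma^k$ with $q^k-p^k=q-p$. Its cluster points lie in $\Gamma^\infty$ by Step 1.

A point of $\Gamma^\infty$ is determined by $\delta=q-p$. Its $\beta$-part is determined by Lemma 1(i), and its other components are

$$p_{ij}=-\theta_{ij}\delta_{ij},\qquad q_{ij}=(1-\theta_{ij})\delta_{ij}.\tag{14}$$

Hence $(p^k,q^k)\to(p,q)$.

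*Step 3: the limiting chord satisfies the hypothesis of Lemma 3.* Put

$$(p'^k,q'^k)=\mu^k\zeta_a^k-o^k,\qquad(p''^k,q''^k)=\mu^k\zeta_b^k-o^k.$$

The second sequence converges to some $(p'',q'')\in V_\beta\times V_\beta$. Since $m^k\to m$, the first converges to some $(p',q')$. Both limits lie in $\Gamma^\infty$, and

$$m=(q''-q',\ p'-p'').$$

We claim that $(p'')^Tq'_\beta=0$. For large $k$, we have $p''^k=\sum_{i\in\beta}s_i^ke_i^k\in F_K(\lambda_b^k)$. Since $\kappa(\zeta^k)\to0$, it suffices to show that $q'_\beta$ is a limit of vectors in $F_K(\eta_a^k)$.

Let $g^k$ be the sum of the idempotents with coefficient zero in a spectral decomposition of $\eta_a^k$, and assume that $g^k\to g$. By (J3) and (J4), $\ker L(g^k)\subset F_K(\eta_a^k)$. Moreover,

$$g^k\circ(o_\eta^k+q'^k)=0.\tag{15}$$

The inner product of (15) with $e$ shows that $\sum_{j\in\gamma}t_j^k(g^k)^Te_j^k$ is bounded. Its terms are nonnegative, so $g^Te_j=0$ for $j\in\gamma$. By (J1) and (J3), $g_{ij}=0$ whenever $j\in\gamma$.

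The inner product of (15) with $e_\beta^k$ gives $(g^k)^T(e_\beta^k\circ q'^k)=0$. In the limit, using (12) for $j\in\alpha$ and $g_{ij}=0$ for $j\in\gamma$,

$$0=g^Tq'_\beta+\tfrac12\sum_{i\in\beta,\,j\notin\beta}g_{ij}^Tq'_{ij}=g^Tq'_\beta.$$

Both $g$ and $q'_\beta$ lie in $K$, so $L(g)q'_\beta=0$. The eigenvalues of $L(g^k)$ lie in $\{0,\frac12,1\}$. Hence the vectors

$$(I-L(g^k))(I-2L(g^k))\,q'_\beta$$

belong to $\ker L(g^k)$ and converge to $q'_\beta$. This proves the claim.

*Step 4: construction of normals.* Put $\hat\xi=(p'',q'_\beta)$, which lies in $\Gamma^\infty$ by Step 3. Let $\xi=(p,q)\in\Gamma^\infty$. For $\{i,j\}\not\subset\beta$, the $ij$-components contribute

$$-(q'_{ij})^Tp_{ij}+(p'_{ij})^Tq_{ij}$$

to $m^T\xi$, and this vanishes by (14). Apply Lemma 3 to $(p'_\beta,q'_\beta)$ and $(p'',q'')$. It gives $m^T\hat\xi=0$ and $m^T\xi\ge-\frac12\|\xi-\hat\xi\|^2$. Thus $\hat\xi$ is the unique minimizer on $\Gamma^\infty$ of

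$$\psi(\xi)=m^T\xi+\|\xi-\hat\xi\|^2.$$

Let $\xi^k$ minimize $\psi$ on $\Gamma^k$. These points are bounded, since $0\in\Gamma^k$. By Steps 1 and 2, each cluster point lies in $\Gamma^\infty$ and has value at most $\psi(\hat\xi)$. Hence $\xi^k\to\hat\xi$. Minimality and the fact that $\Gamma$ is a cone give

$$m+2(\xi^k-\hat\xi)\in\mathcal S(o^k+\xi^k)=\mathcal S\big((o^k+\xi^k)/\mu^k\big).$$

The left-hand side tends to $m$, and $(o^k+\xi^k)/\mu^k\to\bar\zeta$. Therefore $m\in\mathcal M(\bar\zeta)$. ∎

## References

[1] K. Lin and T. Ohtsuka, "A gap penalty reformulation for mathematical programming with complementarity constraints: Convergence analysis," arXiv:2503.05181, 2025.

[2] K. Lin and T. Ohtsuka, "A gap penalty method for optimal control of linear complementarity systems," in *Proc. IEEE Conf. Decision and Control*, 2024.

[3] J.-M. Peng, "Equivalence of variational inequality problems to unconstrained minimization," *Math. Program.*, vol. 78, 1997.

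[4] N. Yamashita, K. Taji, and M. Fukushima, "Unconstrained optimization reformulations of variational inequality problems," *J. Optim. Theory Appl.*, vol. 92, 1997.

[5] M. V. Solodov, "Merit functions and error bounds for generalized variational inequalities," *J. Math. Anal. Appl.*, vol. 287, 2003.

[6] S. Scholtes, "Convergence properties of a regularization scheme for mathematical programs with complementarity constraints," *SIAM J. Optim.*, vol. 11, 2001.

[7] X. M. Hu and D. Ralph, "Convergence of a penalty method for mathematical programming with complementarity constraints," *J. Optim. Theory Appl.*, vol. 123, 2004.

[8] J. Wang, A. Themelis, I. Markovsky, and P. Patrinos, "A Lasry-Lions envelope approach for mathematical programs with complementarity constraints," arXiv:2507.04694, 2025.

[9] J. Wang, A. Themelis, and P. Patrinos, "A smoothed augmented Lagrangian method for mathematical programs with vertical complementarity constraints," arXiv:2610.18048, 2026.

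[10] T. Yan and M. Fukushima, "Smoothing method for mathematical programs with symmetric cone complementarity constraints," *Optimization*, vol. 60, 2011.

[11] J. Wu and L. Zhang, "On properties of the bilinear penalty function method for mathematical programs with semidefinite cone complementarity constraints," *Set-Valued Var. Anal.*, vol. 23, 2015.

[12] C. Ding, D. Sun, and J. J. Ye, "First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints," *Math. Program.*, vol. 147, 2014.

[13] M. Benko and R. T. Rockafellar, "Primal-dual stability in local optimality," arXiv:2401.00601.

[14] R. T. Rockafellar and D. Zagrodny, "A derivative-coderivative inclusion in second-order nonsmooth analysis," *Set-Valued Anal.*, vol. 5, 1997.

[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[16] P. Mehlitz, "On the linear independence constraint qualification in disjunctive programming," *Optimization*, vol. 69, 2020.

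[17] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*. Oxford University Press, 1994.

[18] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, 1962.

[19] A. L. Dontchev and R. T. Rockafellar, "Characterizations of strong regularity for variational inequalities over polyhedral convex sets," *SIAM J. Optim.*, vol. 6, 1996.
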